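# In the Worst Case, SAA Policies for Strongly Convex Control in Hilbert Spaces Need a Sample Size Doubly Exponential in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence rate of the feedback policy obtained from the sample average approximation (SAA) of a stochastic control problem in Hilbert spaces. The dynamics are affine and nonexpansive, the noise is stagewise independent, and each stage cost is a convex Lipschitz function plus a strongly convex control regularizer. For $T$ stages and $N$ samples per stage, we bound the policy's expected optimality gap by a dimension-free multiple of $T^3N^{-1/2^{T-1}}$. For $T\ge2$, we also prove an exponential tail bound. The exponent of $N$ is exact: it is attained, for every sample, by problems with bounded additive noise in dimension $O(NT^2)$. For stationary problems with a fixed discount factor $\beta<1$, the exact worst-case rate is $(\log N)^{-\log_2(1/\beta)}$. Lipschitz gradients restore the rate $1/N$ for finite $T$, but its constant can grow exponentially in $T$. The loss comes from reusing the sample: with a new sample for each decision, the expected gap is $O(T^5/N)$.

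## 1 Introduction

We study how well the policy computed from a sample average approximation (SAA) of a strongly convex control problem performs on the true system. For static stochastic programs in Hilbert spaces, Milz [15] shows that strong convexity of the integrand, together with a moment condition on its gradient, gives SAA solutions the Monte Carlo rate without compactness of the feasible set. We ask whether this dimension-free theory extends to decisions that react to observed noise.

We consider the problem
$$
\min_{\pi}\Big\{f(\pi)=\mathbb E\Big[\sum_{t=1}^T\beta^{t-1}\big(J_t(x_t,u_t,\xi_t)+R_t(u_t)\big)\Big]\Big\},\qquad R_t=\tfrac\alpha2\|\cdot\|^2+\Psi_t, \tag{1}
$$
where $\alpha>0$, $\beta\in(0,1]$, the state $x_1$ is given, and
$$
u_t=\pi_t(x_t),\qquad x_{t+1}=F_t(x_t,u_t,\xi_t)=A_t(\xi_t)x_t+B_t(\xi_t)u_t+b_t(\xi_t).
$$
States and controls lie in Hilbert spaces, and $\xi_1,\dots,\xi_T$ are independent. The operators $A_t(\xi)$ and $B_t(\xi)$ have norm at most one, $J_t(\cdot,\cdot,\xi)$ is convex and $L$-Lipschitz, and $\Psi_t$ is convex and may encode control constraints; see Assumption 1.

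The optimal policy $\pi^*$ is obtained by dynamic programming. The *SAA policy* $\hat\pi$ is obtained in the same way after replacing the law of each $\xi_t$ by the empirical law of $N$ independent samples. We assume that these equations are solved exactly at every state, so that sampling is the only source of error.

Let $\mathcal E_T(N)$ be the supremum of $\mathbb E[f(\hat\pi)]-f(\pi^*)$ over all such problems with $L=\alpha=\beta=1$. Our main result is
$$
2^{-12}\,N^{-1/2^{T-1}}\;\le\;\mathcal E_T(N)\;\le\;108\,T^3\,N^{-1/2^{T-1}}\qquad\text{for all }N,T\in\mathbb N. \tag{2}
$$
For $T=1$, this is the familiar rate $1/N$ [19]. Each further stage halves the exponent. The SAA policy is therefore consistent uniformly over all dimensions, but guaranteeing accuracy $\varepsilon$ requires at least $(2^{12}\varepsilon)^{-2^{T-1}}$ samples. The lower bound holds for every sample in an unconstrained problem with deterministic costs and bounded additive noise. In dimension $O(N(\log\log N)^2)$, about $\log_2\log_2N$ stages already produce a constant gap.

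We complement (2) with three results under the same assumptions.

- For stationary infinite-horizon problems with fixed $\beta<1$, the worst-case expected gap has exact order $(\log N)^{-\log_2(1/\beta)}$ (Theorem 3).
- If the $J_t$ also have $\kappa$-Lipschitz gradients, the expected gap is $O(1/N)$. For $L=\alpha=\beta=1$ and fixed $T$, the best constant has order $\kappa^{(T-1)/2}$ as $\kappa\to\infty$ (Theorem 4).
- If each decision is computed from a new sample, the expected gap is at most $2L^2T^5/(\alpha N)$ (Corollary 1). Thus (2) reflects a weakness of the SAA policy and not the difficulty of the problem class.

The exponent in (2) arises because a strongly convex minimizer is only $1/2$-Hölder continuous in the state. Exchanging one sample changes the first control by $O(1/N)$. Along new scenarios, each later stage can replace this change by its square root. In our example, the first control has a component of size about $1/N$ in a direction that depends on the sample. This direction is harmless for the sampled noise values and costly for all others. Whenever a new noise value occurs, the SAA policy compensates by a larger step in the same direction.

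For static convex programs, dimension-free bounds on the optimality gap are derived from algorithmic stability in [4, 8, 17, 19] and, without uniform Lipschitz conditions, in [11]. For multistage and stationary programs, the sample size estimates in [20, 21] use covering numbers and depend on the dimension. Milz and Shapiro [16] and Chen, Isik, and Milz [5] prove limit theorems for SAA value functions. Fast convergence of policy regret is studied in [22]. Dynamic stochastic approximation [9] depends mildly on the dimension and exponentially on the horizon. The complexity of dual dynamic programming is analyzed in [3, 10], and [10] also treats sampling errors through estimates that are uniform in the state. Solving an estimated model is statistically efficient for finite Markov decision processes [1] and for unconstrained linear-quadratic control [13]. To our knowledge, neither inequality in (2) was known for $T\ge2$.

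Several of our techniques have precedents. Exchanging one sample to bound an expected error is the method of [4, 19], and exchanging several samples to bound higher moments appears in adaptive data analysis [6]. Feldman [7] uses exponentially many well-separated directions to make convex empirical minimization overfit. Lower bounds for gradient descent are proved in [2, 12, 18], and in [12, 18] an iterate encodes the sample. In our setting the encoding must be produced by the unique minimizer of a strongly convex problem, and it is then amplified by exact optimal feedback.

Section 2 collects the assumptions and basic facts. Section 3 derives stability estimates, which give the upper bounds in Section 4. Section 5 proves the lower bound. Section 6 treats discounted and smooth problems, and Section 7 discusses the scope of the results.

## 2 Notation and Preliminaries

The state space $X$ and the control space $U$ are real, separable Hilbert spaces. The noise takes values in a complete, separable metric space $\Xi$. Lipschitz constants of functions on $X\times U$ refer to the norm $\|x\|+\|u\|$. We write $[s]_+=\max\{s,0\}$.

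**Assumption 1.** The random elements $\xi_1,\dots,\xi_T$ are independent, and the following holds for each $t$.

(a) The function $\Psi_t:U\to\mathbb R\cup\{\infty\}$ is proper, convex, and lower semicontinuous.

(b) The function $J_t$ is measurable in $\xi$, the function $J_t(\cdot,\cdot,\xi)$ is convex and $L$-Lipschitz for each $\xi\in\Xi$, and $J_t(0,0,\xi_t)$ is integrable.

(c) The map $F_t$ is measurable in $\xi$, the linear operators $A_t(\xi)$ and $B_t(\xi)$ have norm at most one for each $\xi\in\Xi$, and $b_t(\xi_t)$ is integrable.

Assumption 1 is in force throughout. We set
$$
H=\sum_{t=1}^T\beta^{t-1}\le T,\qquad \ell=LH,\qquad r=2\ell/\alpha .
$$
Starting from $V_{T+1}=0$, the dynamic programming equations are
$$
\begin{aligned}
\Gamma_t(x,u,\xi)&=J_t(x,u,\xi)+\beta V_{t+1}(F_t(x,u,\xi)),\\
Q_t(x,u)&=\mathbb E[\Gamma_t(x,u,\xi_t)]+R_t(u),\qquad V_t(x)=\min_{u\in U}Q_t(x,u),
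\end{aligned}\tag{3}
$$
and $\pi_t^*(x)$ denotes the minimizer.

A *sample* is an array $S=(\xi_t^i)$, $1\le t\le T$, $1\le i\le N$, with entries in $\Xi$. In probabilistic statements its entries are independent, and $\xi_t^i$ has the law of $\xi_t$. Replacing the expectation in (3) by the average over $\xi_t^1,\dots,\xi_t^N$ defines $\hat\Gamma_t$, $\hat Q_t$, $\hat V_t$, and $\hat\pi_t$. A *Bellman policy* is either $\pi^*$ or the SAA policy of some sample. We denote by $\mathcal J(\pi,\xi)$ the sum inside the expectation in (1) along a noise sequence $\xi\in\Xi^T$.

**Lemma 1.** *Let $\pi$ and $\pi'$ be Bellman policies, and let $x,x'\in X$.*

*(a) The functions $\Gamma_t(\cdot,\cdot,\xi)$, $V_t$, $\hat\Gamma_t(\cdot,\cdot,\xi)$, and $\hat V_t$ are convex and $\ell$-Lipschitz. The minimizers defining $\pi^*$ and $\hat\pi$ exist and are unique.*

*(b) We have $\|\pi_t(x)-\pi_t(x')\|^2\le r\|x-x'\|$.*

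*(c) For $u=\pi_t(x)$ and $u'=\pi'_t(x')$, we have $\|u-u'\|\le r$ and $|R_t(u)-R_t(u')|\le\ell\|u-u'\|$.*

*(d) If $\pi$ and $\pi'$ generate the controls $(u_t)$ and $(u_t')$ along the same $\xi\in\Xi^T$, then*
$$
|\mathcal J(\pi,\xi)-\mathcal J(\pi',\xi)|\le2\ell\sum_{t=1}^T\beta^{t-1}\|u_t-u_t'\|.
$$

*Proof.* (a) If $V_{t+1}$ is convex and $\ell_{t+1}$-Lipschitz, then $\Gamma_t(\cdot,\cdot,\xi)$ is convex and $(L+\beta\ell_{t+1})$-Lipschitz. The function $Q_t(x,\cdot)$ is proper, lower semicontinuous, and strongly convex, so it has a unique minimizer. Minimizing over $u$ preserves convexity and the Lipschitz constant in $x$. Backward induction gives the claim, and the SAA case is identical.

(b), (c) The controls $u$ and $u'$ minimize $R_t+G$ and $R_t+G'$ for convex, $\ell$-Lipschitz functions $G$ and $G'$. Strong convexity gives
$$
\tfrac\alpha2\|u-u'\|^2\le R_t(u')-R_t(u)+G(u')-G(u),
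$$
and likewise with primed and unprimed quantities exchanged. These two inequalities imply the bound on $R_t(u)-R_t(u')$. Their sum is
$$
\alpha\|u-u'\|^2\le(G-G')(u')-(G-G')(u).
$$
The right-hand side is at most $2\ell\|u-u'\|$, which proves (c). If $\pi=\pi'$, then $|G-G'|\le\ell\|x-x'\|$, which proves (b).

(d) The states satisfy $\|x_t-x_t'\|\le\sum_{k<t}\|u_k-u_k'\|$. Hence the terms $J_t$ contribute at most
$$
L\sum_t\beta^{t-1}\sum_{k\le t}\|u_k-u'_k\|\le\ell\sum_k\beta^{k-1}\|u_k-u_k'\|.
$$
The terms $R_t$ are bounded by (c). ∎

The minimum defining $\hat V_t(x)$ is an infimum over a countable dense subset of the epigraph of $R_t$, and minimizing sequences converge by strong convexity. By backward induction, $\hat V_t(x)$ and $\hat\pi_t(x)$ are measurable in $S$. They are continuous in $x$ and hence jointly measurable.

All policies used below have bounded $\pi_t$ and $R_t\circ\pi_t$, so their costs are integrable. For such policies, telescoping gives $f(\pi^*)=V_1(x_1)$ and
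$$
f(\pi)-f(\pi^*)=\sum_{t=1}^T\beta^{t-1}\,\mathbb E\big[Q_t(x_t,u_t)-V_t(x_t)\big]. \tag{4}
$$

We also use the scenario tree of a sample. An index path $\mathbf i\in\{1,\dots,N\}^T$ defines the scenario $\xi^{\mathbf i}=(\xi_1^{i_1},\dots,\xi_T^{i_T})$, and $\hat{\mathbb E}$ denotes the average over all index paths. We abbreviate $\xi^j=(\xi_1^j,\dots,\xi_T^j)$. The *tree problem* minimizes the averaged cost over controls $u_t$ that depend on $(i_1,\dots,i_{t-1})$. It is $\alpha$-strongly convex with respect to the squared norm $\sum_t\beta^{t-1}\hat{\mathbb E}\|u_t\|^2$. By dynamic programming, its optimal value is $\hat V_1(x_1)$ and its solution is generated by $\hat\pi$.

## 3 Stability of SAA Dynamic Programs

The estimates in this section are deterministic. The main one compares two SAA policies in closed loop.

**Proposition 1.** *Let two samples differ in at most $m$ entries in each stage, and let $\eta=2H^{3/2}m/N$. Let their SAA policies generate the controls $(u_t)$ and $(u'_t)$ along the same $\xi\in\Xi^T$. Then*
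$$
\|u_t-u'_t\|\le r\min\{1,\,9\eta^{2^{1-t}}\}\qquad\text{for all }t. \tag{5}
$$
*In particular,*
$$
\sum_{t=1}^T\beta^{t-1}\|u_t-u_t'\|\le27Hr\,(m/N)^{2^{1-T}}. \tag{6}
$$

We first show that much better estimates hold on the scenario tree and at a fixed state.

**Lemma 2.** *Let two samples differ only in the entry with stage $k$ and index $j$. Let $(u_t)$ and $(u_t')$ solve their tree problems. Set $\chi_t=0$ if $t>k$ and $i_k=j$, and $\chi_t=1$ otherwise. Then*
$$
D:=\sum_{t\le k}\hat{\mathbb E}\|u_t-u_t'\|\le\frac{Hr}N,\qquad
\Sigma:=\sum_{t=1}^T\beta^{t-1}\hat{\mathbb E}\big[\chi_t\|u_t-u_t'\|^2\big]\le\beta^{k-1}\frac{Hr^2}{N^2}.
$$

*Proof.* In both tree problems, minimize over the controls at nodes with $\chi_t=0$. This leaves objectives $\Phi$ and $\Phi'$ in the remaining controls, both $\alpha$-strongly convex with respect to the squared norm defining $\Sigma$. Let $\zeta$ and $\zeta'$ be the two values of the changed entry. The function $\hat\Gamma_k$ is the same for both samples, so
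$$
\Phi=\Phi'+\frac{\beta^{k-1}}N\,\hat{\mathbb E}\big[\hat\Gamma_k(x_k,u_k,\zeta)-\hat\Gamma_k(x_k,u_k,\zeta')\big].
$$
Here $x_k$ is the same affine function of the earlier controls in both problems. Hence $\|x_k-x_k'\|+\|u_k-u_k'\|\le\sum_{t\le k}\|u_t-u_t'\|$.

Adding the quadratic growth inequalities at the two minimizers gives $\alpha\Sigma\le2\beta^{k-1}\ell D/N$, that is, $\Sigma\le\beta^{k-1}rD/N$. By the Cauchy–Schwarz inequality,
$$
D^2\le\Sigma\sum_{t\le k}\beta^{1-t}\le\beta^{1-k}H\Sigma\le HrD/N.
$$
Both bounds follow. ∎

**Lemma 3.** *Under the hypotheses of Proposition 1, the two SAA policies satisfy $\|\hat\pi_t(x)-\hat\pi'_t(x)\|\le r\eta$ for all $t$ and $x$.*

*Proof.* Apply Lemma 2 to the problem that starts at stage $t$ in the state $x$. By the bound on $\Sigma$, changing one entry at stage $t+k$ moves $\hat\pi_t(x)$ by at most $\beta^{k/2}H^{1/2}r/N$. Entries at earlier stages have no effect. Change the entries one at a time and use $\sum_{k=0}^{T-1}\beta^{k/2}\le2H$. ∎

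*Proof of Proposition 1.* Let $d_t=r^{-1}\sum_{k\le t}\|u_k-u_k'\|$. Since $\|x_t-x'_t\|\le rd_{t-1}$, Lemmas 1(b) and 3 give
$$
d_t\le d_{t-1}+\eta+\sqrt{d_{t-1}},\qquad d_0=0.
$$
Set $\bar d_t=9\eta^{2^{1-t}}$. We claim that $d_t\le\bar d_t$ whenever $\bar d_t\le1$. This is clear for $t=1$. If $t\ge2$ and $\bar d_t\le1$, then $\eta\le\bar d_{t-1}\le1$, and induction gives $d_t\le3\bar d_{t-1}^{1/2}=\bar d_t$. Together with Lemma 1(c), this proves (5).

Finally, $\min\{1,\bar d_t\}\le\bar d_T$ and $2H^{3/2}\le3^{2^{T-1}}$ imply (6). ∎

## 4 Expectation and Exponential Tail Bounds for SAA Policies

### 4.1 Optimal Values and Single Decisions

At a state that does not depend on the sample, the rate of the static theory persists.

**Proposition 2.** *For each $t$ and each fixed $x\in X$, both $V_t(x)-\mathbb E[\hat V_t(x)]$ and $\mathbb E[Q_t(x,\hat\pi_t(x))]-V_t(x)$ are nonnegative. Their sum is at most $\ell rH^2/N=2L^2H^4/(\alpha N)$.*

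*Proof.* It suffices to consider $t=1$ and $x=x_1$. The second quantity is nonnegative by definition. Each scenario $\xi^{\mathbf i}$ has the true law, so
$$
\mathbb E[\hat V_1(x_1)]\le\mathbb E\hat{\mathbb E}[\mathcal J(\pi^*,\xi^{\mathbf i})]=V_1(x_1).
$$

Let $(x_t,u_t)$ solve the tree problem, and write $G_t(x,u)=\mathbb E[\Gamma_t(x,u,\xi_t)]$. Telescoping with the true value functions gives
$$
\hat V_1(x_1)-V_1(x_1)=\sum_t\beta^{t-1}\hat{\mathbb E}\big[Q_t(x_t,u_t)-V_t(x_t)\big]
+\sum_t\frac{\beta^{t-1}}N\sum_{j=1}^N\hat{\mathbb E}\big[\Gamma_t(x_t,u_t,\xi_t^j)-G_t(x_t,u_t)\big].
$$
The first sum is at least $Q_1(x_1,\hat\pi_1(x_1))-V_1(x_1)$.

Fix $t$ and $j$. Let $(x_t',u_t')$ be the tree solution after $\xi_t^j$ is replaced by an independent copy. It is independent of $\xi_t^j$ and has the law of $(x_t,u_t)$. Thus
$$
\mathbb E\hat{\mathbb E}[G_t(x_t,u_t)]=\mathbb E\hat{\mathbb E}[\Gamma_t(x_t',u_t',\xi_t^j)].
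$$
By Lemma 1(a) and the bound on $D$ in Lemma 2, each bracket in the second sum has expectation at least $-\ell Hr/N$. Summing proves the claim. ∎

**Corollary 1.** *Draw $T$ independent samples, and let $\tilde\pi_t$ be the stage-$t$ SAA policy of the $t$th sample. Then*
$$
\mathbb E[f(\tilde\pi)]-f(\pi^*)\le\frac{2L^2H^5}{\alpha N}.
$$

*Proof.* Under $\tilde\pi$, the state $x_t$ is independent of the $t$th sample. Apply Proposition 2 conditionally to each term in (4). ∎

### 4.2 Closed-Loop Performance

**Theorem 1.** *If Assumption 1 holds, then for all $N,T\in\mathbb N$,*
$$
\mathbb E[f(\hat\pi)]-f(\pi^*)\le\frac{108L^2H^3}{\alpha}\,N^{-2^{1-T}}. \tag{7}
$$
*If moreover $T\ge2$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*
$$
f(\hat\pi)-f(\pi^*)\le\frac{700L^2T^{7/2}}\alpha\Big(\frac{\ln(\mathrm e/\delta)}N\Big)^{2^{1-T}}. \tag{8}
$$

We prepare the proof of (8). Let $\hat\pi$ and $\pi^*$ generate the controls $(\hat u_t)$ and $(u_t^*)$ along $\xi\in\Xi^T$, and define
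$$
Z(S,\xi)=\sum_{t=1}^T\beta^{t-1}\|\hat u_t-u_t^*\|\in[0,Hr].
$$
Let $\bar Z(S)$ be its mean under the true law of $\xi$, and let $\hat Z(S)=\hat{\mathbb E}[Z(S,\xi^{\mathbf i})]$. We write $\|\cdot\|_{L^m}$ for moment norms with respect to $S$.

**Lemma 4.** *For each $m\in\mathbb N$, we have $\|\hat Z\|_{L^m}\le3rT^{3/2}\sqrt{m/N}$.*

*Proof.* Strong convexity of the tree problem and the Cauchy–Schwarz inequality give
$$
\hat Z^2\le(2H/\alpha)\big(\hat{\mathbb E}[\mathcal J(\pi^*,\xi^{\mathbf i})]-\hat V_1(x_1)\big).
$$
Proposition 2 therefore yields $\mathbb E[\hat Z]\le rH^{3/2}/\sqrt N$.

Now change one entry of $S$. At the nodes with $\chi_t=1$, the control $u_t^*$ is unchanged, so these nodes change $\hat Z$ by at most $\sqrt{H\Sigma}\le Hr/N$. The other nodes have total weight at most $1/N$ in each stage, so they also contribute at most $Hr/N$.

McDiarmid's inequality [14] states that a function of independent variables, which changes by at most $c_k$ when the $k$th variable changes, exceeds its mean by $s\ge0$ with probability at most $\exp(-2s^2/\sum_kc_k^2)$. With $NT$ variables and $c_k=2Hr/N$, this bound is $\exp(-s^2/(2\sigma^2))$ for $\sigma^2=TH^2r^2/N$. Integrating it gives $\|[\hat Z-\mathbb E\hat Z]_+\|_{L^m}\le2\sigma\sqrt m$. ∎

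*Proof of Theorem 1.* Permuting the entries within each stage changes neither $\hat\pi$ nor the law of $S$. Hence
$$
\mathbb E[\mathcal J(\hat\pi,\xi^1)]=\mathbb E[\hat V_1(x_1)]\le f(\pi^*).
$$
Let $\hat\pi'$ be the SAA policy after $\xi^1$ is replaced by an independent copy. Then $\mathbb E[\mathcal J(\hat\pi',\xi^1)]=\mathbb E[f(\hat\pi)]$. Lemma 1(d) and (6) with $m=1$ bound the difference by $54\ell HrN^{-2^{1-T}}$, which is (7).

For (8), we show that
$$
\|\bar Z\|_{L^m}\le60\,rT^{3/2}(m/N)^{2^{1-T}}\qquad\text{for all }m\in\mathbb N. \tag{9}
$$
If $m>N/(2T)$, then $(m/N)^{2^{1-T}}\ge1/2$, and (9) follows from $\bar Z\le Tr$.

Let $m\le N/(2T)$. Obtain $S'$ from $S$ by replacing $\xi^1,\dots,\xi^m$ by independent copies, and let $\omega$ be the right-hand side of (6). Then
$$
\mathbb E[\bar Z^m]=\mathbb E\prod_{j=1}^mZ(S',\xi^j)\le\mathbb E\prod_{j=1}^m\big(Z(S,\xi^j)+\omega\big).
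$$
By permutation invariance, the last expectation is the same for any $m$ index paths whose indices are pairwise distinct in every stage. Among all $m$-tuples of index paths, these form a fraction of at least
$$
(1-m/N)^{mT}\ge(1-mT/N)^m\ge2^{-m}.
$$
Expanding $(\hat Z+\omega)^m$ and dropping the remaining nonnegative terms gives $\mathbb E[\bar Z^m]\le2^m\mathbb E[(\hat Z+\omega)^m]$. Lemma 4 and $2^{1-T}\le1/2$ now imply (9).

Choose $m=\lceil\ln(1/\delta)\rceil$. By Markov's inequality, $\bar Z\le\mathrm e\|\bar Z\|_{L^m}$ with probability at least $1-\delta$. Lemma 1(d) gives $f(\hat\pi)-f(\pi^*)\le2\ell\bar Z$, and (8) follows since $240\,\mathrm e<700$. ∎

## 5 Optimality of the Rate for SAA Policies

We show that the exponent in (7) cannot be improved. Our example has a terminal cost $\beta^TJ_{T+1}(x_{T+1})$. It takes the form (1) after adding $\beta J_{T+1}\circ F_T$ to $J_T$.

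**Theorem 2.** *Let $N,T\in\mathbb N$ and $\beta\in(0,1]$. There is a problem satisfying Assumption 1 with $L=\alpha=1$ such that, for every sample with $N$ entries per stage,*
$$
f(\hat\pi)-f(\pi^*)\ge2^{-12}\beta^{T+1}N^{-2^{1-T}}.
$$
*Its state and control spaces have dimension at most $36NT^2$, and it has no constraints. Its operators, stage costs, and terminal cost are deterministic, and the noise is additive with $\|b_t(\xi)\|\le1$.*

### 5.1 Construction

Let $M=4NT$, let each $\xi_t$ be uniform on $\Xi=\{1,\dots,M\}$, and let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. Let $\mathcal A$ be the set of all $a=(a^1,\dots,a^T)\in(\mathbb R^M)^T$ such that each $a^t$ is an average of $N$ basis vectors, with repetitions allowed. These are the possible frequency vectors of a sample. For distinct $a,a'\in\mathcal A$,
$$
\|a\|^2\ge T/N,\qquad\|a-a'\|^2\ge2/N^2. \tag{10}
$$
Moreover, $|\mathcal A|=\binom{N+M-1}{N}^T\le2^{5NT^2}$.

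Let $n=28NT^2$. There are unit vectors $w_a\in\mathbb R^n$, $a\in\mathcal A$, with
$$
\langle w_a,w_{a'}\rangle\le1/2\qquad\text{for }a\ne a'.
$$
Indeed, by Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $\mathrm e^{-n/8}$ of $\{\pm n^{-1/2}\}^n$. A greedy choice therefore gives at least $\mathrm e^{n/8}\ge|\mathcal A|$ such vectors.

Set
$$
\lambda_t=2^{t-T-2}\quad(1\le t\le T),\qquad\mu=\beta^T\lambda_1^2/4.
$$
The construction has parameters $\phi_t,\theta_t,\gamma_t$ for $1\le t\le T$. We choose them later, subject to the following conditions.

**Assumption 2.**

(a) The function $\phi_t:[0,\infty)\to[0,\infty)$ is convex, nondecreasing, and $\lambda_t$-Lipschitz, with $\phi_t(0)=0$.

(b) We have $\theta_t\in[0,1]$, $\theta_T=0$, $0<\gamma_t\le\lambda_t$, and $\gamma_1\le\mu/(4N)$.

(c) For $t<T$, the number $\gamma_{t+1}$ minimizes
$$
s\mapsto s^2/2+\phi_t\big([\gamma_t/2-\theta_ts]_+/\sqrt2\big)\quad\text{over }s\in\mathbb R. \tag{11}
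$$

States are triples $x=(y,v,z)\in(\mathbb R^M)^T\times\mathbb R^n\times\mathbb R^M$, and controls are pairs $u=(p,q)\in(\mathbb R^M)^T\times\mathbb R^n$. The dynamics are
$$
x_1=0,\qquad x_2=(p_1,q_1,\lambda_1e_{\xi_1}),\qquad x_{t+1}=(y_t,q_t,\lambda_te_{\xi_t})\quad(t\ge2).
$$
Thus $y$ stores $p_1$, while $v$ and $z$ store the latest $q$ and the latest noise.

Let $\Pi_a^t$ be the coordinate projection of $\mathbb R^M$ onto the indices $j$ with $a_j^t=0$. Define the closed, convex sets
$$
K_t=\big\{(v,z):\ \langle w_a,v\rangle+\|\Pi_a^tz\|\le\gamma_t/2+\lambda_t\ \text{ for all }a\in\mathcal A\big\}.
$$
Let $\psi(s)=s^2/2$ for $0\le s\le2$ and $\psi(s)=2s-2$ for $s>2$. The costs are $J_1=0$ and, for $1\le t\le T$,
$$
J_{t+1}(x,u)=\phi_t\big(\operatorname{dist}((v-\theta_tq,z),K_t)\big)+\mu\beta^{-t}\psi\big(\|z/\lambda_t-y^t\|\big). \tag{12}
$$
We call the first summand the *penalty* and the second the *tracking term*. Finally, $\Psi_t=0$ for $t\ge2$, and
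$$
\Psi_1(p,q)=\max_{a\in\mathcal A}\Big\{(1-\mu)\Big(\frac\mu2\langle a,p\rangle-\frac{\mu^2}8\|a\|^2\Big)-\gamma_1\langle w_a,q\rangle\Big\}. \tag{13}
$$

All these functions are convex. The penalty in (12) is $\lambda_t$-Lipschitz. The tracking term has Lipschitz constant at most $4\mu\beta^{-t}/\lambda_t\le\lambda_t$, and its gradient has Lipschitz constant at most $4\mu\beta^{-t}/\lambda_t^2\le1$. The Lipschitz constants of all the $J_t$ therefore sum to at most $2\sum_t\lambda_t\le1$. In particular, Assumption 1 holds with $L=\alpha=1$.

### 5.2 Analysis of the SAA Policy

Fix a sample with frequency vector $\hat a\in\mathcal A$, and write $w=w_{\hat a}$. We call $j\in\Xi$ *seen at stage $t$* if $\hat a^t_j>0$, and *unseen* otherwise.

**Lemma 5.** *Let Assumption 2 hold.*

*(a) We have $(0,\lambda_te_j)\in K_t$ for every $j$.*

*(b) If $j$ is seen at stage $t$, then $(\gamma_tw,\lambda_te_j)\in K_t$.*

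*(c) If $j$ is unseen at stage $t$, then for all $v\in\mathbb R^n$,*
$$
\operatorname{dist}((v,\lambda_te_j),K_t)\ge[\langle w,v\rangle-\gamma_t/2]_+/\sqrt2 .
$$
*Equality holds if $v=cw$ with $\gamma_t/2\le c\le\gamma_t$.*

*Proof.* Part (a) is immediate. In (b), the constraint with $a=\hat a$ holds because $\Pi_{\hat a}^te_j=0$ and $\gamma_t\le\lambda_t$. The other constraints hold because $\langle w_a,w\rangle\le1/2$.

In (c), the set $K_t$ lies in the half-space $\langle w,v\rangle+z_j\le\gamma_t/2+\lambda_t$, which gives the inequality. For $v=cw$, let $h=(c-\gamma_t/2)/2\in[0,\gamma_t/4]$. The two components of $((c-h)w,(\lambda_t-h)e_j)$ have norms summing to $\gamma_t/2+\lambda_t$. This point therefore lies in $K_t$, and its distance from $(cw,\lambda_te_j)$ is $\sqrt2h$. ∎

**Lemma 6.** *Let Assumption 2 hold. The first SAA control is $(p_1,q_1)=(\mu\hat a/2,\gamma_1w)$. If $t\le T$ and $\xi_1,\dots,\xi_{t-1}$ are unseen at their respective stages, then the SAA policy chooses $q_t=\gamma_tw$.*

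*Proof.* Among all controls, only $p_1$ affects the tracking terms, and it does not affect the penalties. Let $W_t(q)$ be the least discounted SAA cost of the stages after $t$, with the tracking terms omitted, given $q_t=q$. This function is convex and nonnegative. Choosing all later controls to be zero and using Lemma 5(a) and (b), we obtain
$$
W_t(\gamma_tw)=0. \tag{14}
$$

The first-stage SAA objective is
$$
\tfrac12\|p\|^2+\tfrac12\|q\|^2+\Psi_1(p,q)+\Theta(p)+W_1(q),\qquad
\Theta(p)=\mu\sum_{t,j}\hat a_j^t\,\psi(\|e_j-p^t\|).
$$
If $\|p^t\|\le1$ for all $t$, then $\Theta(p)=\frac\mu2(T-2\langle\hat a,p\rangle+\|p\|^2)$.

At the point $(\mu\hat a/2,\gamma_1w)$, the expression indexed by $a$ in (13) equals
$$
(1-\mu)\frac{\mu^2}8\big(\|\hat a\|^2-\|a-\hat a\|^2\big)-\gamma_1^2\langle w_a,w\rangle. \tag{15}
$$
It is maximal for $a=\hat a$, by (10) and the inequalities $(1-\mu)\mu^2/(4N^2)\ge\mu^2/(8N^2)\ge2\gamma_1^2$. Hence $((1-\mu)\mu\hat a/2,-\gamma_1w)$ is a subgradient of $\Psi_1$ at this point. There we also have $\nabla\Theta=(\mu^2/2-\mu)\hat a$, and $0\in\partial W_1$ by (14). These vectors and the gradient $(\mu\hat a/2,\gamma_1w)$ of the quadratic term sum to zero. This proves the first claim.

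Now let $t<T$, suppose that $q_t=\gamma_tw$, and let $\xi_t=j$ be unseen. Then $q_{t+1}$ is the unique minimizer of
$$
\tfrac12\|q\|^2+\phi_t\big(\operatorname{dist}((\gamma_tw-\theta_tq,\lambda_te_j),K_t)\big)+W_{t+1}(q).
$$
By Lemma 5(c), this objective is bounded below by the function in (11) evaluated at $s=\langle w,q\rangle$. The minimizer of (11) satisfies $\theta_t\gamma_{t+1}\le\gamma_t/2$, since that function equals $s^2/2$ when $\theta_ts\ge\gamma_t/2$. By (14) and the equality case in Lemma 5(c), the lower bound is attained at $q=\gamma_{t+1}w$. Thus $q_{t+1}=\gamma_{t+1}w$, and the second claim follows by induction. ∎

**Lemma 7.** *If Assumption 2 holds, then for every sample,*
$$
f(\hat\pi)-f(\pi^*)\ge\tfrac34\beta^T\phi_T(\gamma_T/\sqrt8).
$$

*Proof.* By Lemma 5(a), the zero policy has cost $\Psi_1(0)+\mu T/2\le\mu T/2$. Hence $f(\pi^*)\le\mu T/2$.

Under the SAA policy and the true law, the discounted tracking terms have total expectation
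$$
\frac\mu2\Big(T-\frac{\mu T}M+\|p_1\|^2\Big)\ge\frac{\mu T}2-\frac{\mu^2T}{2M}.
$$
By (10), we have $\frac12\|p_1\|^2\ge\mu^2T/(8N)\ge\mu^2T/(2M)$. By (15), we have $\Psi_1(p_1,q_1)\ge\mu^2/(16N)-\gamma_1^2\ge0$. These three contributions add up to at least $\mu T/2$, and all other costs are nonnegative.

With probability at least $1-TN/M=3/4$, all of $\xi_1,\dots,\xi_T$ are unseen. On this event, Lemmas 6 and 5(c) show that the discounted terminal penalty equals $\beta^T\phi_T(\gamma_T/\sqrt8)$. ∎

*Proof of Theorem 2.* Choose $\phi_t(s)=\lambda_ts$, $\gamma_1=\mu/(4N)$, $\theta_T=0$, and
$$
\theta_t=\sqrt{\gamma_t/\lambda_t},\qquad\gamma_{t+1}=\tfrac12\sqrt{\lambda_t\gamma_t}\qquad(t<T).
$$
The numbers $g_t=16\gamma_t/\lambda_t$ satisfy
$$
g_1=\beta^T2^{-T-1}/N\le1,\qquad g_{t+1}=\sqrt{g_t}.
$$
Hence Assumption 2(a) and (b) hold. The function in (11) has its kink at $\gamma_t/(2\theta_t)=\gamma_{t+1}$. Its one-sided derivatives there are $\gamma_{t+1}-\sqrt{\lambda_t\gamma_t/2}<0$ and $\gamma_{t+1}>0$, so Assumption 2(c) holds as well.

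Since $T2^{1-T}\le1$ and $(T+1)2^{1-T}\le2$, we have
$$
\gamma_T=g_1^{2^{1-T}}/64\ge\beta N^{-2^{1-T}}/256.
$$
The claim follows from Lemma 7, because $\lambda_T=1/4$ and $3/\sqrt8>1$. ∎

Theorems 1 and 2 prove (2). We record two consequences. The second shows that in infinite dimensions the example need not change with $N$.

**Corollary 2.** *Let $L=\alpha=\beta=1$.*

*(a) Let $N\ge2$ and $T\ge T_N:=1+\lceil\log_2\log_2N\rceil$. There is a problem satisfying Assumption 1, of dimension at most $36NT_N^2$, with $f(\hat\pi)-f(\pi^*)\ge2^{-13}$ for every sample.*

*(b) Let $T\in\mathbb N$ and $\omega_N\to0$. There is a single problem satisfying Assumption 1 such that, for infinitely many $N$ and every sample of that size,*
$$
f(\hat\pi)-f(\pi^*)\ge\omega_NN^{-2^{1-T}}.
$$

*Proof.* (a) Apply Theorem 2 with $T_N$ stages, and append stages with $J_t=\Psi_t=0$.

(b) Choose $N_1<N_2<\cdots$ with $\omega_{N_k}\le2^{-12}4^{-k}$, and let $\sigma_k=2^{-k}$. In the example for $N_k$, replace $b_t$ by $\sigma_kb_t$ and each cost function $g$ by $\sigma_k^2g(\cdot/\sigma_k)$. This multiplies states, controls, and Lipschitz constants by $\sigma_k$, and gaps by $\sigma_k^2$.

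Form the Hilbert direct sum of these problems, with independent noises. Before scaling, $J_t$ and $\Psi_1$ are $1$-Lipschitz and at most one in absolute value at the origin. The sums of the costs therefore converge, and Assumption 1 holds with $L=1$. The true and the SAA dynamic programming equations separate into components, so the gap is the sum of the components' nonnegative gaps. For $N=N_k$, the $k$th component gives the claim. ∎

## 6 Application to Discounted and Smooth Optimal Control

### 6.1 Stationary Discounted Problems

Let $\beta<1$ and $T=\infty$, so that $H=1/(1-\beta)$. Suppose that $J$, $F$, $\Psi$, and the law of the noise do not depend on $t$. The stationary SAA uses one sample $\xi^1,\dots,\xi^N\in\Xi$ at every stage, as in [5, 21].

The basic estimates carry over by a limit. Let $V^{(T)}$ be the $T$-stage value function for the true or an empirical law. By the proof of Lemma 1(c), all optimal controls lie in one bounded set on which $R$ is bounded. Hence the expected norm of the state grows at most linearly in time, and
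$$
|V^{(T+1)}(x)-V^{(T)}(x)|\le C\beta^T(1+T+\|x\|)
$$
with $C$ independent of $T$ and $x$. The limit $V$ is convex and $\ell$-Lipschitz and solves the Bellman equation, and its minimizing policy is optimal. By strong convexity, the first-stage policies of the finite-horizon problems converge pointwise to this policy. Therefore Lemmas 1 and 3, the identity (4), and the estimate (5) remain valid.

**Theorem 3.** *Fix $\beta\in(0,1)$, and let $\mathcal E_\infty^\beta(N)$ be the supremum of $\mathbb E[f(\hat\pi)]-f(\pi^*)$ over all stationary problems satisfying Assumption 1 with $L=\alpha=1$. There is a constant $C_\beta$ such that for all $N\ge2$,*
$$
2^{-13}\beta^3(\log_2N)^{-\log_2(1/\beta)}\le\mathcal E_\infty^\beta(N)\le C_\beta(\log_2N)^{-\log_2(1/\beta)}.
$$

*Proof.* We begin with the upper bound, and write $C$ for constants depending only on $\beta$. The gap is at most $2\ell rH$, so we may assume that $N$ is large. Let $m=\lceil N^{1/3}\rceil$. Then $\eta=2H^{3/2}m/N\le N^{-1/2}$.

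Let $\Delta_m(S,\xi)$ be the discounted cost of $\hat\pi$ minus that of $\pi^*$ over the first $m$ stages of the noise sequence $\xi$. By Lemma 1(c), the costs at stage $t$ differ by at most $(Lt+\ell)r$. Hence
$$
|\Delta_m|\le C,\qquad|\Delta_\infty-\Delta_m|\le Cm\beta^m.
$$
Optimality of $\hat\pi$ for the empirical law gives $\hat{\mathbb E}[\Delta_\infty(S,\xi^{\mathbf i})]\le0$, where the indices $i_1,i_2,\dots$ are independent and uniform. The first $m$ indices are distinct except with probability at most $m^2/N$. By permutation invariance,
$$
\mathbb E\big[\Delta_m(S,(\xi^1,\dots,\xi^m))\big]\le C(m\beta^m+m^2/N).
$$
Now compare with the SAA policy obtained by replacing $\xi^1,\dots,\xi^m$ in $S$ by independent copies. Lemma 1(d), whose proof applies to truncated sums, and (5) give
$$
\mathbb E[f(\hat\pi)]-f(\pi^*)\le C(m\beta^m+m^2/N)+C\sum_{k\ge0}\beta^k\exp(-2^{-k-1}\ln N).
$$
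Let $k_0=\lfloor\log_2\ln N\rfloor-1$. The last sum is at most
$$
\beta^{k_0}\sum_{j\in\mathbb Z}\beta^j\exp(-2^{-j})\le C(\ln N)^{-\log_2(1/\beta)}.
$$
The other terms are $O(N^{-1/3})$. This proves the upper bound.

For the lower bound, take the example of Theorem 2 with $T=T_N$, and absorb its terminal cost into $J_T$. We run a new copy of it from each time step. More precisely, on $X^T\times U^T$ with initial state zero, define
$$
J(x,u,\xi)=\sum_{k=1}^TJ_k(x^k,u^k,\xi),\qquad\Psi(u)=\Psi_1(u^1),
$$
$$
F(x,u,\xi)=\big(0,F_1(x^1,u^1,\xi),\dots,F_{T-1}(x^{T-1},u^{T-1},\xi)\big).
$$
The Lipschitz constants of the $J_k$ sum to at most one, so Assumption 1 holds with $L=1$.

After at least $T$ steps, value iteration yields $\sum_kV_k(x^k)$ plus a constant, and likewise for the SAA. Thus
$$
\hat\pi(x)=(\hat\pi_k(x^k))_{k=1}^T,\qquad Q(x,u)-V(x)=\sum_{k=1}^T\big(Q_k(x^k,u^k)-V_k(x^k)\big).
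$$
Insert this into (4), and keep only the terms with $k=t$. Their sum is the gap of the $T$-stage example. Theorem 2 holds for every sample, including one that is repeated at all stages, so this gap is at least $2^{-13}\beta^{T_N+1}$. The bound $T_N+1\le3+\log_2\log_2N$ completes the proof. ∎

### 6.2 Smooth Costs

Smoothness replaces the square root in Lemma 1(b) by a linear bound. Errors can still be amplified by a fixed factor at each stage. The functions $\Psi_t$ may remain nonsmooth.

**Theorem 4.** *Consider the finite-horizon problems that satisfy Assumption 1 and for which every $J_t(\cdot,\cdot,\xi)$ has a $\kappa$-Lipschitz gradient on the Hilbert space $X\times U$.*

*(a) Each such problem satisfies*
$$
\mathbb E[f(\hat\pi)]-f(\pi^*)\le\frac{8L^2H^{9/2}}{\alpha N}\Big(1+\sqrt{\kappa H/\alpha}\Big)^{T-1}.
$$

*(b) Let $L=\alpha=\beta=1$, $\kappa\ge2^{11}$, and $N\le(2^{-11}\kappa)^{(T+1)/2}$. There is such a problem, of dimension at most $36NT^2$, with $f(\hat\pi)-f(\pi^*)\ge1/(100\kappa)$ for every sample.*

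Taking the largest admissible $N$ in (b) shows that the power $\kappa^{(T-1)/2}$ in (a) cannot be reduced.

*Proof.* (a) Use the control $\hat\pi_t(x)$ at the states $x\pm h$. Backward induction gives
$$
\hat V_t(x+h)+\hat V_t(x-h)-2\hat V_t(x)\le\kappa H\|h\|^2.
$$
Since $\hat Q_t(x,u)-\frac\alpha2\|u\|^2$ is jointly convex, the left-hand side is at least $\frac\alpha4\|\hat\pi_t(x+h)-\hat\pi_t(x-h)\|^2$. Hence $\hat\pi_t$ is Lipschitz with constant $\Lambda=\sqrt{\kappa H/\alpha}$.

In the proof of Proposition 1, we now have $d_t-d_{t-1}\le\eta+\Lambda d_{t-1}$. It follows that $\|u_t-u_t'\|\le r\eta(1+\Lambda)^{t-1}$. Using this estimate in the proof of (7) gives the claim.

(b) In the construction of Section 5.1, let $\phi_t(s)=\kappa s^2/8$ for $s\le4\lambda_t/\kappa$, and continue it linearly with slope $\lambda_t$. Then $\phi_t(\operatorname{dist}(\cdot,K_t))$ is a Moreau envelope of $\lambda_t\operatorname{dist}(\cdot,K_t)$ and has a $(\kappa/4)$-Lipschitz gradient. Choose
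$$
\theta_t=\sqrt{8/\kappa}\quad(t<T),\qquad\theta_T=0,\qquad\gamma_t=\kappa^{-1}(\kappa/128)^{(t-T)/2}.
$$
Including the terminal cost, the gradient of each stage cost has Lipschitz constant at most $\kappa/2+4\le\kappa$.

We have $\gamma_t\le2^{t-T}/\kappa=4\lambda_t/\kappa$, so only the quadratic part of $\phi_t$ enters (11) for $s\ge0$. The derivative of (11) vanishes at $s=\gamma_t/(4\theta_t)=\gamma_{t+1}$. The condition $\gamma_1\le\mu/(4N)=4^{-T-3}/N$ is equivalent to $N\le8(2^{-11}\kappa)^{(T+1)/2}$, which holds. Thus Assumption 2 is satisfied, and Lemma 7 bounds the gap from below by $3/(256\kappa)\ge1/(100\kappa)$. ∎

## 7 Discussion

Under Assumption 1, strong convexity gives the dimension-free rate $1/N$ for the bias of the SAA optimal value and for the expected suboptimality of a decision at a fixed state. For the SAA policy in closed loop, the exact worst-case rate is $N^{-1/2^{T-1}}$, and it is a negative power of $\log N$ for stationary discounted problems. The difference arises because the visited states carry information about the samples that later decisions use again. An accurate SAA value and an accurate first decision therefore do not certify the policy.

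The lower bounds concern the SAA policy and use a dimension that is infinite or grows with $N$. They are compatible with faster asymptotic rates for a fixed finite-dimensional problem. We have not optimized the numerical constants or the powers of $T$, and we have not shown that the dependence on $\delta$ in (8) is sharp.

Our examples are not governed by partial differential equations. It remains open how much the smoothing of a parabolic state equation improves the exponent in (2).
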